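# How Well Can Resources Be Allocated for Feature Acquisition?

Claude

*Autonomous unpublished manuscript*

## Abstract

Several sensors share a budget, and the noise in each feature depends on the share its sensor receives. Richman and Mannor gave a first-order condition satisfied by the best pair of linear classifier and allocation. Pairs that satisfy it can be arbitrarily far from optimal. For the square loss, we determine how close to the global optimum a polynomial-time algorithm can come. From the curves relating resource to precision we compute an explicit constant $\Gamma_\beta$, independent of the dimension and of the data. A deterministic algorithm using $\beta\ge1$ times the budget achieves $\Gamma_\beta+\epsilon$ times the optimal loss. If a sensor without resources gives no information, then every factor below $\Gamma_\beta$ is NP-hard, whatever the shape of the curves. For identical sensors with a divisible resource, an approximation scheme exists exactly when precision is concave, unless P = NP.

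## 1 Introduction

The features given to a classifier come from measurements, and accurate measurements cost power, time or bits. When sensors draw on one budget, the designer must choose both a division of the budget and a classifier. A feature deserves resources if the classifier relies on it, and the classifier should rely on it only if it is measured well.

Richman and Mannor [1] formulated this joint problem. Their Theorem 1 states that, at an optimum, all sensors that receive resources have the same marginal effect on the noise. This finds the best allocation for a fixed classifier, and they propose alternating between the two choices. The joint problem is not convex in general, however, and their condition does not bound the distance from the optimum.

We ask the following question: how close to the best classifier and allocation can one get efficiently? The answer depends on two functions of the resource. One is the *precision* $p$, the inverse of the noise variance. The other is the *reliability* $q=p/(1+p)$. The concave envelope of $p$ limits what any allocation can achieve. The concave envelope of $q$ describes what an efficient algorithm can guarantee.

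**Related works.** Berthet and Chandrasekaran [2] showed that concave precision makes several allocation problems in estimation convex, and the tractability of the concave case below is essentially their observation. Kim, Cassuto and Varshney [3] allocate resources among the noisy components of a boosted classifier. Sani and Vosoughi [4] give power and rate allocation schemes for distributed estimation. We know of no earlier tight approximation guarantee for general precision curves.

When each sensor is either on or off, the problem is sparse ridge regression. Randomized rounding of its convex relaxation appears in [5, 6], and Yi and Li [7] give approximation algorithms that exploit low rank. Chamon and Ribeiro [8] bound the performance of greedy experimental design in terms of the signal-to-noise ratio. Hardness is known for sparse regression [9], for its dependence on the condition number under a small-set expansion hypothesis [10], and for $\ell_p$ minimization with $p<1$ [11]. In our problem the quality of each selected feature must also be chosen, along an arbitrary curve.

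Our rounding uses unbiased reweighting, as in Maurey's empirical method [12], and the method of conditional expectations [13]. Our main reduction starts from Khot's Smooth Label Cover [14]. Its encoding by linear constraints, and the use of linear forms in independent random variables, follow [15, 16].

**Contributions.**

- We give an algorithm with a global, dimension-free guarantee for the joint problem (Theorem 1).
- We prove that its tradeoff between loss and budget is optimal for every curve that vanishes at zero (Theorem 2).
- We show that concavity of precision is necessary for an approximation scheme (Theorem 3), and that no constant factor is possible in general if a single sensor can absorb unlimited resources (Theorem 4).
- We derive consequences for smooth losses and for the error rate with Gaussian classes.

Section 2 presents the model, the algorithm and the matching lower bound. Section 3 examines the assumptions on the curves, Section 4 treats other losses, and Section 5 concludes. All proofs are in the appendix.

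## 2 Joint allocation: Stochastic disturbances

We are given $M$ samples $(X_j,Y_j)\in\mathbb Q^d\times\{-1,1\}$. The features are centered and scaled to have empirical variance at most one. With resource $r_i$, sensor $i$ adds to its feature an independent zero-mean disturbance $\delta_i$ of variance $1/p_i(r_i)$. The cost of a linear classifier is

$$L(w,b,r)=\frac1M\sum_{j=1}^M\mathbb E\,l\big(Y_j,w^\top(X_j+\delta)+b\big).$$

Let $\ell(w,b)$ be the cost without noise, and let $\sigma^2(w,r)=\sum_i w_i^2/p_i(r_i)$. A sensor with zero precision must have zero weight, and we set $0/0=0$. Until Section 4, $l$ is the square loss, so $L=\ell+\sigma^2$. For a rational budget $R$, the problem is

$$\mathrm{OPT}(R)=\min\Big\{L(w,b,r):\ \sum_i r_i\le R,\ \ r_i\in\operatorname{dom}p_i\Big\}.\tag{1}$$

A *curve* is a nonnegative, nondecreasing Lipschitz function that can be evaluated to any accuracy in polynomial time. Its domain is either an interval $[0,B]$ with $B$ rational, or a finite set of nonnegative rationals containing $0$. No convexity is assumed. The curves $p_i$ come from a fixed finite family $\mathcal P$.

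For $\alpha\geq 1$ and rational $\beta\ge1$, an *$(\alpha,\beta)$-approximation* is a polynomial-time algorithm that returns $(w,b,r)$ with

$$\sum_i r_i\le\beta R\qquad\text{and}\qquad L(w,b,r)\le\alpha\,\mathrm{OPT}(R).$$

When $\beta=1$, the budget is respected exactly.

**Example 1.** Let $p(r)=r^2$ on $[0,1]$, so that the standard deviation is $1/r$, as in [1, Example 2]. Take balanced labels, $k$ features equal to $Y$, another $k$ equal to $Y/k$, and $R=k$. Give one unit to each sensor in the second group and fit the best classifier. The classifier is optimal for the allocation, and the allocation is optimal for the classifier. Hence the condition of [1, Theorem 1] holds and alternating optimization stops. The loss is $1/(1+1/k)$, which is $k$ times the optimum $1/(1+k)$. For this curve, Theorem 1 below guarantees a factor $2+\epsilon$ on every instance.

For a continuous function $f$ on the domain of a curve, and for $u\ge0$, define

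$$\hat f(u)=\max\{\mathbb Ef(\rho):\ \rho\text{ is a random point of the domain and }\mathbb E\rho\le u\}.$$

This envelope is concave and nondecreasing, and the maximum is attained by a $\rho$ with at most two values. Put

$$q=\frac p{1+p},\qquad p^\circ=\frac{\hat q}{1-\hat q},\qquad \Gamma_\beta(p)=\max\Big\{1,\ \sup_{u>0}\frac{\hat p(u)}{p^\circ(\beta u)}\Big\},\tag{2}$$

and let $\Gamma_\beta=\max_{p\in\mathcal P}\Gamma_\beta(p)$. This number is finite by Lemma 1(d) in the appendix. The next two theorems are our main result.

**Theorem 1.** For every family $\mathcal P$ and every $\alpha>\Gamma_\beta$, problem (1) has a deterministic $(\alpha,\beta)$-approximation.

**Theorem 2.** Suppose that $\mathcal P$ contains a curve that vanishes at $0$ and is not identically zero. If $1\le\alpha<\Gamma_\beta$, then problem (1) has no $(\alpha,\beta)$-approximation unless P = NP.

In particular, for identical sensors with $p(0)=0$, the approximation threshold is exactly $\Gamma_\beta(p)$.

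To describe the algorithm, write $V(\mathbf p)=\min_{w,b}\{\ell(w,b)+\sum_i w_i^2/\mathbf p_i\}$ for a vector $\mathbf p$ of precisions. Write $p(r)$ for the vector $(p_i(r_i))_i$, and similarly for $\hat p$ and $p^\circ$.

> **Algorithm 1: Rounding by reliability** (parameters $\beta,\epsilon$)
>
> 1. Find $\bar r$ minimizing the convex function $V(\hat p(r))$ over $r\ge0$, $\sum_i r_i\le R$.
> 2. Set $u=(1-\epsilon)\beta\bar r$, and let $(\bar w,\bar b)$ attain $V(p^\circ(u))$.
> 3. Let $\rho_i$ be independent two-valued resources attaining $\hat q_i(u_i)$. Set $W_i=\bar w_i\,q_i(\rho_i)/\hat q_i(u_i)$.
> 4. Fix the $\rho_i$ one at a time by conditional expectations, and return $(W,\bar b,\rho)$.

This handles all budgets above a constant depending on $\mathcal P$ and $\epsilon$. For smaller budgets we first enumerate the few sensors that receive a large share.

### 2.1 Examples

Call a curve on $[0,B]$ *S-shaped* if $p(0)=0<p(B)$ and, for some $r'\in[0,B]$, it is convex on $[0,r']$ and concave on $[r',B]$. For such curves the threshold is a ratio of two slopes.

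**Corollary 1.** Let $p$ be S-shaped, and put $\kappa_p=\sup_{r>0}p(r)/r$ and $\kappa_q=\sup_{r>0}q(r)/r$. Then
$$\Gamma_\beta(p)=\max\Big\{1,\frac{\kappa_p}{\beta\kappa_q}\Big\}.$$

**Example 2: Power laws.** Let $p(r)=Sr^a$ on $[0,1]$. For $a=1$, variance is inversely proportional to the resource and $\Gamma_1=1$. For $a>1$, the ratio $q(r)/r$ increases until $Sr^a=a-1$ and then decreases. Therefore

$$\Gamma_1=\begin{cases}1+S,& S\le a-1,\\ a\,\big(S/(a-1)\big)^{1-1/a},& S\ge a-1.\end{cases}$$

When the standard deviation is inversely proportional to the resource ($a=2$) and $S\ge1$, the threshold is $2\sqrt S$.

**Example 3: Quantization.** The Gaussian rate-distortion law for $r\in[0,B]$ bits is $p(r)=4^r-1$. Here $q(r)=1-4^{-r}$, and $\Gamma_1=(4^B-1)/(B\ln4)$.

**Example 4: Off, coarse and fine modes.** Let $p(r)=r$ on $\{0,1,B\}$, with $B>1$. The ratio $\hat p(u)/p^\circ(u)$ equals $2-u$ on $(0,1]$ and $u(B+2-u)/(B+u)$ on $[1,B]$. Thus

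$$\Gamma_1=\max\big\{2,\ (\sqrt{2B+2}-\sqrt B)^2\big\}.$$

For large $B$, the threshold is set by the choice between coarse and fine measurement. The ratio of slopes, which equals $2$, does not capture it.

### 2.2 Performance analysis

As in [1], performance can also be measured in resources. For an S-shaped curve, our results show that pairs with $\alpha>1$ and $\alpha\beta>\Gamma_1$ are achievable, while pairs with $\alpha\beta<\Gamma_1$ are NP-hard. So $\Gamma_1$ is also the exact factor by which the budget must grow before an efficient algorithm can match the optimal loss to within every fixed relative error.

## 3 Concave and unbounded precision

The natural assumption in [1] is that noise is convex in the resource. That suffices for a fixed classifier. The joint problem needs the stronger property that precision is concave, and this remains true when $p(0)>0$.

**Theorem 3.** Let all sensors have the same curve $p$ on $[0,B]$, and assume P ≠ NP. Problem (1) has an $(\alpha,1)$-approximation for every $\alpha>1$ if and only if $p$ is concave.

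We have assumed that each sensor can use only a bounded amount of resource. Some such assumption is needed, already for [1, Example 2].

**Theorem 4.** Let all sensors have precision $p(r)=r^2$ on $[0,\infty)$. Unless P = NP, problem (1) has no $(\alpha,\beta)$-approximation for any constants $\alpha,\beta$.

## 4 Other losses

The rounding step applies to smooth losses, including the logistic and squared hinge losses. Only the noise term is inflated by $\Gamma_\beta$.

**Corollary 2.** Let $l(y,\cdot)$ be nonnegative and convex with a 2-Lipschitz derivative. Suppose the curves are finite rational tables with domains in $[0,B]$, that $0<\epsilon<1$, and that $R\ge2B/\epsilon^3$. Consider the convex program

$$\text{minimize }\ \ell(w,b)+\Gamma_\beta\sum_i\frac{w_i^2}{\hat p_i(r_i)}\quad\text{subject to }r\ge0,\ \sum_i r_i\le R.$$

Its infimum is at most that of $\ell+\Gamma_\beta\sigma^2$ over the feasible set of (1). Any feasible point of value $A$ can be rounded to a solution with budget $\beta R$ and loss at most $\frac{1+\epsilon}{1-\epsilon}A$.

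For Gaussian classes, the threshold also governs the error rate. Let $\Phi$ be the standard normal distribution function.

**Corollary 3.** Let $Y$ be uniform on $\{-1,1\}$ and $X\mid Y\sim N(Y\mu,\Sigma)$, where $\mu,\Sigma$ are given and $\mu_i^2+\Sigma_{ii}\le1$. Let the disturbances be Gaussian. The least error of a linear classifier under allocation $r$ is $\Phi(-\sqrt{J(r)})$, where

$$J(r)=\sup_w\frac{(\mu^\top w)^2}{w^\top\Sigma w+\sigma^2(w,r)}.\tag{3}$$

Theorems 1 and 2 hold for maximizing $1+J(r)$ within a factor $\alpha$.

Since $-\ln\Phi(-\sqrt J)\sim J/2$, the constant $\Gamma_\beta$ is the worst-case factor lost in the error exponent when the error is small.

## 5 Conclusion

We determined the best polynomial-time tradeoff between square loss and budget for the joint choice of classifier and allocation, for all curves that vanish at zero. Two questions remain. When every curve has $p(0)>0$, Theorems 1 and 3 apply, but we do not determine the exact threshold. We also give no multiplicative guarantee for the hinge loss on an arbitrary sample.

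## 6 Appendix

### Proof of Theorem 1

Let $x_i\in\mathbb R^M$ be the $i$th feature column and $y$ the centered label vector, both divided by $\sqrt M$. Then $\|x_i\|\le1$. We may assume $y\ne0$. The ridge regression identity gives

$$V(\mathbf p)=y^\top T(\mathbf p)^{-1}y,\qquad T(\mathbf p)=I+\sum_i\mathbf p_ix_ix_i^\top .$$

**Lemma 1.**

(a) $V$ is convex and nonincreasing in each coordinate.

(b) $V(\mathbf p/a)\le aV(\mathbf p)$ for $a\ge1$.

(c) $V(\mathbf p')\le(1+\|\mathbf p-\mathbf p'\|_1)\,V(\mathbf p)$.

(d) $\Gamma_\beta(p)\le\Gamma_1(p)\le1+\max p-\min p$.

*Proof.* Part (a) holds because $w_i^2/\mathbf p_i$ is jointly convex and is nonincreasing in $\mathbf p_i$. Parts (b) and (c) follow by inverting $T(\mathbf p)\preceq aT(\mathbf p/a)$ and $T(\mathbf p)\preceq(1+\|\mathbf p-\mathbf p'\|_1)T(\mathbf p')$.

The first inequality in (d) holds because $p^\circ$ is nondecreasing. For the second, let $\rho$ attain $m=\hat p(u)>0$. By Cauchy–Schwarz, $m^2\le\mathbb Eq(\rho)\cdot\mathbb E[p(\rho)+p(\rho)^2]$. Hence

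$$\frac1{p^\circ(u)}=\frac1{\hat q(u)}-1\le\frac1m+\frac{\operatorname{Var}p(\rho)}{m^2}.$$

Finally, $\operatorname{Var}p(\rho)\le\mathbb E(p(\rho)-\min p)^2\le(\max p-\min p)\,m$. ∎

**Lemma 2 (rounding).** Let $l$, the curves, $\epsilon$ and $R$ satisfy the assumptions of Corollary 2. Let $u\ge0$ satisfy $\sum_i u_i\le(1-\epsilon)R$, and suppose that

$$A=\ell(\bar w,\bar b)+\sum_i\bar w_i^2/p_i^\circ(u_i)$$

is finite. Given $\ell$ and its gradient at $(\bar w,\bar b)$, one can find in polynomial time $(w,r)$ with $\sum_i r_i\le R$ and $L(w,\bar b,r)\le(1+\epsilon)A$.

*Proof.* If $A=0$, then $\bar w=0$ and we return $w=r=0$. Otherwise define

$$F(w,r)=\ell(\bar w,\bar b)+\nabla_w\ell(\bar w,\bar b)^\top(w-\bar w)+\Big\|\sum_i(w_i-\bar w_i)x_i\Big\|^2+\sigma^2(w,r).$$

Smoothness of $l$ gives $F(w,r)\ge L(w,\bar b,r)\ge0$.

Take $\rho_i$ and $W_i$ as in step 3 of Algorithm 1. If $\hat q_i(u_i)=0$, then $\bar w_i=0$ and we set $W_i=0$. We have $\mathbb EW_i=\bar w_i$. Since $1+1/p_i=1/q_i$,

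$$\operatorname{Var}W_i+\mathbb E\frac{W_i^2}{p_i(\rho_i)}=\mathbb E\frac{W_i^2}{q_i(\rho_i)}-\bar w_i^2=\bar w_i^2\Big(\frac1{\hat q_i(u_i)}-1\Big)=\frac{\bar w_i^2}{p_i^\circ(u_i)}.$$

Independence and $\|x_i\|\le1$ now give $\mathbb EF(W,\rho)\le A$.

The total $Z=\sum_i\rho_i$ has $\mathbb EZ\le(1-\epsilon)R$ and $\operatorname{Var}Z\le BR$. Put

$$\Psi=F(W,\rho)+(1+\epsilon)A\,\frac{(Z-\mathbb EZ)^2}{\epsilon^2R^2}.$$

Then $\mathbb E\Psi\le A+(1+\epsilon)A\epsilon/2\le(1+\epsilon)A$. After expansion, each term of $\Psi$ depends on at most two of the $\rho_i$, so its conditional expectations can be computed in polynomial time. Fix the $\rho_i$ in turn without increasing the conditional expectation. The outcome has $\Psi\le(1+\epsilon)A$. Both summands of $\Psi$ are nonnegative, so $F\le(1+\epsilon)A$ and $Z\le\mathbb EZ+\epsilon R\le R$. ∎

We now prove the theorem. Let $B$ bound the domains of the curves in $\mathcal P$, and let the integer $\Lambda\ge1$ bound their Lipschitz constants. Fix a small rational $\epsilon>0$.

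*Discretization.* Restrict each interval domain to a grid of mesh $h$. Round all values down by at most $h$ to rationals, keeping them nonnegative and nondecreasing. Call the resulting tables $p_h$. Rounding a random resource down to the grid shows that

$$0\le\hat p-\hat p_h\le O(h),\qquad 0\le p^\circ-p_h^\circ\le O(h),$$

with constants depending only on $\mathcal P$. Take $h$ to be a small constant times $\epsilon/d$. By Lemma 1(c), passing between the curves and the tables, or between their envelopes, changes $V$ by a factor of at most $1+\epsilon$.

*Large budgets, $R\ge2B/\epsilon^3$.* Run Algorithm 1 on the tables. The function $V(\hat p_h(r))$ is convex by Lemma 1(a), and is at least $\|y\|^2/O(d)$ by Lemma 1(c). The ellipsoid method [17] therefore minimizes it within a factor $1+\epsilon$ in polynomial time. Since $\hat p\ge p$, the resulting point satisfies

$$V(\hat p(\bar r))\le(1+\epsilon)^2\,\mathrm{OPT}(R).$$

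By (2) and the concavity of $\hat p_i$,

$$p_i^\circ(u_i)\ge\hat p_i((1-\epsilon)\bar r_i)/\Gamma_\beta\ge(1-\epsilon)\hat p_i(\bar r_i)/\Gamma_\beta .$$

Apply Lemma 2 with budget $\beta R$, and then Lemma 1(b). The output has loss at most

$$(1+\epsilon)V(p_h^\circ(u))\le(1+\epsilon)^2V(p^\circ(u))\le\frac{(1+\epsilon)^4}{1-\epsilon}\,\Gamma_\beta\,\mathrm{OPT}(R).$$

*Small budgets, $R<2B/\epsilon^3$.* Put $\tau=\epsilon^4/(2\Lambda)$. An optimal allocation gives more than $\tau$ to at most $R/\tau=O(1)$ sensors. Enumerate this set together with its resources, rounded down to the grid. There are polynomially many guesses, and the correct one loses a factor of at most $1+\epsilon$.

Treat the guessed sensors as having domain $\{0\}$ and constant precision. Restrict the other sensors to resources at most $\tau$, and let $R'$ be the remaining budget.

- If $R'<2\tau/\epsilon^3$, give the other sensors nothing. By Lemma 1(c), this loses a factor of at most $1+\Lambda R'\le1+\epsilon$.
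- Otherwise apply the large-budget procedure with $B=\tau$ and $\beta=1$. By Lemma 1(d), the restricted curves have $\Gamma_1\le1+\Lambda\tau\le1+\epsilon$.

The best candidate, evaluated using the tables, has budget at most $R$ and loss at most $(1+O(\epsilon))\mathrm{OPT}(R)$. Taking $\epsilon$ small enough completes both cases. ∎

### Proof of Theorem 2

We first turn quadratic forms into classification samples.

**Lemma 3.** Let $\mu$ and $g_1,\dots,g_m$ be rational vectors, and let $Q(w)=\sum_k\gamma_k(g_k^\top w)^2$. Assume the $\gamma_k$ are positive rationals with polynomially bounded numerators and denominators. One can construct in polynomial time a centered sample in which feature $i$ has variance $\mu_i^2+Q(e_i)$ and

$$\min_{w,b}L(w,b,r)=\frac1{1+J(r)},\qquad J(r)=\sup_w\frac{(\mu^\top w)^2}{Q(w)+\sigma^2(w,r)}.$$

*Proof.* If $\gamma_k=a/a'$, replace that term by $aa'$ copies of $(g_k^\top w/a')^2$. Add zero vectors until the number of terms is a square $s^2$. For each resulting vector $g$ and each pair of signs $(Y,\xi)$, include the point $Y\mu+\xi sg$ with label $Y$. The variances are as stated, and

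$$L=b^2+(1-\mu^\top w)^2+Q(w)+\sigma^2(w,r).$$

Minimizing over $b$ and over the scale of $w$ gives the formula. ∎

By Lemma 1(c), the best loss for a given allocation can be computed to any fixed relative accuracy. In each hardness proof it therefore suffices to produce a gap in the optimal loss.

We use the following published result ([15], as stated in [16, Theorem 2.1]).

**Smooth Label Cover.** For every $\zeta>0$ there are integers $K,K'$ with the following property. An instance is a regular graph on $n$ vertices, with a map $\pi_{e,v}:[K]\to[K']$ for each edge $e$ and endpoint $v$, such that

$$\Pr_{e\ni v}[\pi_{e,v}(a)=\pi_{e,v}(a')]\le\zeta\qquad\text{for all }v\text{ and }a\ne a'.$$

A labeling $a(\cdot)$ satisfies $e=vv'$ if $\pi_{e,v}(a(v))=\pi_{e,v'}(a(v'))$. It is NP-hard to distinguish instances in which some labeling satisfies every edge (YES) from those in which every labeling satisfies less than a $\zeta$ fraction (NO).

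For $z_v\in\mathbb R^K$, let $\Pi_{e,v}z_v\in\mathbb R^{K'}$ be obtained by summing coordinates over the fibers of $\pi_{e,v}$. Define

$$\Delta(z)=\mathbb E_{e=vv'}\|\Pi_{e,v}z_v-\Pi_{e,v'}z_{v'}\|^2 .$$

Expectations over indices are uniform averages.

**Lemma 4.** Let $A,\theta>0$, and take a NO instance with $\zeta\le\theta^3/(2+6A^2)$. Suppose that $\Delta(z)\le\zeta$, and that $\|z_v\|_1\le A$ for all but a $\theta/4$ fraction of the vertices. Then $\|z_v\|_2\le\theta$ for all but a $\theta$ fraction.

*Proof.* Call $v$ light if $\|z_v\|_1\le A$. Choose a random oriented edge $e=(v,v')$, and let $I$ indicate that both ends are light. By regularity, $\mathbb EI\ge1-\theta/2$.

Expanding the square and applying smoothness to the cross terms gives

$$\mathbb E\big[I\|\Pi_{e,v}z_v\|^2\big]\ge\mathbb E\big[I\|z_v\|_2^2\big]-\zeta A^2 .$$

Next, label the vertices independently, giving a light vertex $v$ the label $a$ with probability at least $|z_{v,a}|/A$. An edge with two light ends is satisfied with probability at least $|\langle\Pi_{e,v}z_v,\Pi_{e,v'}z_{v'}\rangle|/A^2$. Since the instance is a NO instance,

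$$\mathbb E\big[I\,|\langle\Pi_{e,v}z_v,\Pi_{e,v'}z_{v'}\rangle|\big]\le\zeta A^2 .$$

Let $f$ be the fraction of vertices with $\|z_v\|_2>\theta$. The two bounds give

$$\zeta\ge\Delta(z)\ge\theta^2(f-\theta/2)-3\zeta A^2,$$

so $f\le\theta$. ∎

The reduction uses *main* sensors and inexpensive *selector* sensors. A satisfying labeling lets the selectors cancel the cost of uneven weights on the main sensors, so that precision $\hat p$ is nearly attained. Without a good labeling, Lemma 4 makes the selectors useless, and only $p^\circ$ is attainable.

*Constants.* Choose $p\in\mathcal P$ and a rational $u>0$ with $\hat p(u)>\alpha p^\circ(\beta u)$. Put $P=\max p$. Let $\rho$ be two-valued and attain $\hat p(u)$, and let $U=p(\rho)/\hat p(u)$. Then

$$\mathbb EU=1,\qquad\mathbb E\rho\le u,\qquad\alpha\,\mathbb E\frac{U^2}{p(\rho)}<\frac1{p^\circ(\beta u)}.\tag{4}$$

Perturb the probabilities, moving mass toward the smaller resource, and perturb the nonzero values of $U$. We may thus assume that the probabilities and the values of $U$ are rational, with (4) still valid.

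Let $p_0\in\mathcal P$ be the curve in the hypothesis; it may equal $p$. We have $p_0(r)\le\Lambda r$. Fix a rational $r_0$ with $p_0(r_0)>0$. For a rational $\eta\in(0,1)$, put

$$u'=u+\eta r_0,\qquad\nu_Y=\mathbb E\frac{U^2}{p(\rho)}+\frac\eta{p_0(r_0)},\qquad\nu_N=\frac{1-\eta}{p^\circ(\beta u')}.$$

By (4) and continuity, we can fix $\eta$ and $\nu$ with $\alpha\nu_Y<\nu<\nu_N$.

Let $C=\sqrt{\nu\Lambda\beta u'}/\eta$. Let $\theta>0$ be small in terms of the constants chosen so far, as specified below. Set

$$A=4C/\theta,\qquad\zeta=\theta^3/(2+6A^2),\qquad H=\lceil\nu/\zeta\rceil,$$

and take a Smooth Label Cover instance with parameter $\zeta$.

Finally choose a large constant $N$, divisible enough that $\eta N$ is an integer and the following array exists. Its entries are pairs $(U_{a,j},\rho_{a,j})$ with $a\in[K]$ and $j\in[N]$. For uniform $j$, the $K$ pairs in column $j$ are independent copies of $(U,\rho)$.

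*Construction.* There are $D=nN$ main sensors $(v,j)$, with curve $p$. There are selector sensors $(v,a,k)$, for $a\in[K]$ and $k\in[\eta N]$, with curve $p_0$. For a weight vector $w$, define the linear forms

$$t=\mathbb E_{v,j}\,w_{v,j},\qquad z_{v,a}=\mathbb E_k\,w_{v,a,k},\qquad h_{v,j}=\sum_a z_{v,a}(U_{a,j}-1).$$

Apply Lemma 3 to

$$Q(w)=D\Big[(1-\eta)\,\mathbb E_{v,j}(w_{v,j}-t-h_{v,j})^2+H\Delta(z)\Big],$$

with $\mu$ equal to $\eta$ on main sensors and $0$ on selectors. Thus $\mu^\top w=\eta Dt$. The budget is $R=Du'$.

A main feature has variance $\eta^2+(1-\eta)(1-1/D)\le1$. A selector feature has variance at most $(\operatorname{Var}U+2H)/(\eta^2N)$, which is at most $1$ for large $N$.

*YES instances.* Let $a(\cdot)$ satisfy every edge. Give main sensor $(v,j)$ weight $U_{a(v),j}$ and resource $\rho_{a(v),j}$. Give the selectors $(v,a(v),k)$ weight $1$ and resource $r_0$, and give the other selectors nothing. This uses budget at most $R$. It has $t=1$, $Q=0$ and $\sigma^2=D\nu_Y$. Hence $J\ge\eta^2D/\nu_Y$.

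*NO instances.* We claim that $J(r)\le\eta^2D/\nu$ whenever $\sum_i r_i\le\beta R$. Otherwise, after scaling, some $w$ has $t=1$ and $Q+\sigma^2\le D\nu$. In particular $\Delta(z)\le\nu/H\le\zeta$. Cauchy–Schwarz over the selectors gives

$$\mathbb E_v\|z_v\|_1\le\frac1{\eta D}\sum_{v,a,k}|w_{v,a,k}|\le\frac{\sqrt{D\nu\cdot\Lambda\beta R}}{\eta D}=C .$$

By Markov's inequality, Lemma 4 applies. So the indicator $G$ of the event $\|z_v\|_2\le\theta$ has $\mathbb EG\ge1-\theta$.

From here on, expectations are over the main sensors. Since $\sigma^2\le D\nu$ and $\mathbb Ew=1$, we have $\mathbb E(w-1)^2\le\mathbb Ew^2\le P\nu$. Independence within the array gives $\mathbb E[Gh^2]\le\theta^2\operatorname{Var}U$. By Cauchy–Schwarz,

$$\mathbb E[Gw]\ge1-\sqrt{\theta P\nu},\qquad\mathbb E[G(w-1-h)^2]\ge\mathbb E[G(w-1)^2]-2\theta\sqrt{P\nu\operatorname{Var}U}.\tag{5}$$

Put $\lambda=1/\hat q(\beta u')>1$. The main sensors have average resource at most $\beta u'$, so $\mathbb Eq(r)\le1/\lambda$. For each main sensor,

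$$(w-1)^2+\frac{w^2}{p(r)}=\frac{w^2}{q(r)}-2w+1\ge2(\lambda-1)w-\lambda^2q(r)+1 .$$

Multiply by $G$, average, and use (5). This gives

$$\nu\ge(1-\eta)\,\mathbb E\Big[G\Big((w-1-h)^2+\frac{w^2}{p(r)}\Big)\Big]\ge(1-\eta)(\lambda-1)-O(\sqrt\theta)=\nu_N-O(\sqrt\theta).$$

The implied constant depends only on $P$, $\nu$, $\lambda$ and $\operatorname{Var}U$, all fixed before $\theta$. Choosing $\theta$ small contradicts $\nu<\nu_N$ and proves the claim.

By Lemma 3, YES instances have $\mathrm{OPT}(R)\le(1+\eta^2D/\nu_Y)^{-1}$, and NO instances have $\mathrm{OPT}(\beta R)\ge(1+\eta^2D/\nu)^{-1}$. As $D\ge N$ grows, the ratio of the second bound to the first tends to $\nu/\nu_Y>\alpha$. For large $N$, an $(\alpha,\beta)$-approximation therefore separates the two cases. ∎

### Proof of Corollary 1

Mixing a fixed resource with $0$ shows that $\hat p(u)/u\to\kappa_p$ and $\hat q(u)/u\to\kappa_q$ as $u\to0$. This gives the lower bound. If $p$ is concave, then $p^\circ\ge\hat p$ and the upper bound is immediate.

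Otherwise $r'>0$. Let $r_1$ maximize $p(r)/r$ on $[r',B]$. This ratio is nondecreasing on $(0,r']$ by convexity and quasiconcave on $[r',B]$ by concavity. It is therefore nondecreasing on $(0,r_1]$. The function equal to $\kappa_pr$ on $[0,r_1]$ and to $p$ on $[r_1,B]$ is concave, and hence equals $\hat p$.

Put $s=\beta u$. If $s\ge r_1$, then $p^\circ(s)\ge\hat p(s)\ge\hat p(u)$. If $s<r_1$, take any $r\in(0,B]$.

- For $r\ge s$, mixing $r$ with $0$ gives $p^\circ(s)\ge\hat q(s)\ge s\,q(r)/r$.
- For $r<s$, we have $p^\circ(s)\ge p(s)\ge s\,p(r)/r\ge s\,q(r)/r$.

Thus $p^\circ(\beta u)\ge\beta\kappa_qu$, while $\hat p(u)\le\kappa_pu$. ∎

### Proof of Theorem 3

If $p$ is concave, then $\Gamma_1=1$ and Theorem 1 applies. Otherwise choose $u\in(0,B)$ with $p(u)<\hat p(u)$. Let $h$ be a supporting line of $\hat p$ at $u$, and let $\mathcal K=\{r:p(r)=h(r)\}$. This set is compact and does not contain $u$.

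A random resource attaining $\hat p(u)$ is supported on $\mathcal K$. The slope of $h$ is positive, since otherwise some $r\le u$ would have $p(r)=\hat p(u)>p(u)$. That random resource therefore has mean exactly $u$, so $\mathcal K$ has points on both sides of $u$. Let $c_1<u<c_2$ be the nearest ones, and let $c_0=\min\mathcal K$ and $c_3=\max\mathcal K$. Define the affine functions

$$f_1(s)=h((1-s)c_1+sc_2),\quad f_2(s)=f_1(1-s),\quad f_3(s)=h((1-s)c_0+sc_3),\quad f_4(s)=f_3(1-s).$$

We reduce from 3CNF formulas in which each variable occurs five times. For some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses [18]. Replace each clause by the equation stating that the sum of its literals equals one plus two fresh Boolean unknowns. We obtain $n$ unknowns and $\Theta(n)$ equations. Each equation has five unknowns, and each unknown occurs in at most five equations.

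*Construction.* Use four sensors $(j,1),\dots,(j,4)$ for unknown $j$. Put $R=n\sum_{k=0}^3c_k$ and $W=n\sum_{k=0}^3h(c_k)$. On the hyperplane $\mathbf 1^\top w=W$, set $s_j=f_1^{-1}(w_{j,1})$. Consider the residuals $w_{j,k}-f_k(s_j)$ for $k=2,3,4$, together with the residuals of the equations at $s$.

Each residual is affine in $w$. Multiply its constant term by $\mathbf 1^\top w/W$ to make it linear. The resulting matrix has bounded absolute row and column sums. Let $Q$ be the sum of the squared residuals times a small rational constant, chosen so that $Q(e_i)\le1/2$. Let $\mu=\frac12\mathbf 1$.

*Satisfiable formulas.* Given a Boolean solution $s$, take $w_{j,k}=f_k(s_j)$ and $r_{j,k}=h^{-1}(w_{j,k})\in\mathcal K$. This uses budget $R$ and has $Q=0$ and $\sigma^2=\mathbf 1^\top w=W$. Hence $J\ge W/4$.

*Formulas far from satisfiable.* Let $\sum_i r_i\le R$ and $\mathbf 1^\top w=W$. Use the identity $w^2/p=2w-p+(w-p)^2/p$ and the bound $\sum_ih(r_i)\le W$. They give

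$$Q+\sigma^2-W\ \ge\ Q+\sum_i\Big[\frac{(w_i-p(r_i))^2}{p(B)}+h(r_i)-p(r_i)\Big].\tag{6}$$

All terms on the right are nonnegative. Attach to each equation its own term in $Q$ and all the terms of its five unknowns. Each term is attached to at most five equations.

Suppose the terms attached to an equation tend to zero. By compactness, its weights approach $h(\mathcal K)$. Sensor $(j,1)$ then forces $s_j$ toward the complement of $(0,1)$. Sensor $(j,3)$ forces $s_j$ toward $[0,1]$, because $h(\mathcal K)\subseteq f_3([0,1])$.

Hence there is a constant $\theta>0$ with the following property. If all the attached terms are below $\theta$, then the five values $s_j$ are within $1/10$ of $\{0,1\}$ and the equation has absolute residual below $1/2$. After rounding $s$ to the nearest Boolean vector, that residual is an integer of absolute value below one, so the equation holds.

The rounded assignment violates $\Omega(n)$ equations. The right side of (6) is therefore $\Omega(n)=\Omega(W)$, and $J\le W/(4(1+\theta'))$ for a constant $\theta'>0$.

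*Rational data.* The residual matrix is built from finitely many real constants, some divided by $n$. Replacing these constants by rationals within $\eta$ changes the matrix by $O(\eta)$ in operator norm. Since $\|w\|^2\le p(B)\sigma^2$, this changes $Q+\sigma^2$ by a factor $1+O(\eta)$. Rounding $R$ up by at most $\eta n$ weakens (6) by $O(\eta n)$. For a small constant $\eta$ the gap survives, and Lemma 3 turns it into a constant-factor gap in the loss. ∎

### Proof of Theorem 4

Put $C=(2\alpha)^{1/3}(2\beta)^{2/3}$ and fix $0<\theta<(8C)^{-3}$. Set $A=(4C/\theta)^{3/2}$ and $\zeta=\theta^3/(2+6A^2)$. Choose an integer $H\ge\max\{32\alpha,2\alpha/\zeta\}$.

Take a Smooth Label Cover instance with parameter $\zeta$. Use one sensor for each pair $(v,a)$, and call its weight $z_{v,a}$. Let $m_v=\sum_az_{v,a}$ and $t=\mathbb E_vm_v$. Apply Lemma 3 with

$$Q=H\big(\Delta(z)+\mathbb E_v(m_v-t)^2\big),\qquad\mu^\top z=Ht,\qquad R=\lceil n^{3/2}\rceil .$$

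In a YES instance, give weight $1$ and resource $R/n$ to each sensor chosen by a satisfying labeling. Then $t=1$, $Q=0$ and $\sigma^2\le1$, so $J\ge H^2$.

In a NO instance, suppose that $t=1$ and $Q+\sigma^2\le2\alpha$ with budget $\beta R$. Then $\Delta(z)\le\zeta$, and Hölder's inequality gives

$$\sum_{v,a}|z_{v,a}|^{2/3}\le(\sigma^2)^{1/3}(\beta R)^{2/3}\le Cn .$$

Since $\|z_v\|_1\le(\sum_a|z_{v,a}|^{2/3})^{3/2}$, Markov's inequality shows that Lemma 4 applies. Each of the following conditions therefore holds for at least three quarters of the vertices:

$$\|z_v\|_2\le\theta,\qquad\sum_a|z_{v,a}|^{2/3}\le4C,\qquad m_v\ge1/2 .$$

A vertex satisfying all three has $1/2\le m_v\le4C\theta^{1/3}<1/2$, a contradiction. Thus $J\le H^2/(2\alpha)$.

The two loss bounds differ by the factor $(1+H^2)/(1+H^2/(2\alpha))>\alpha$. Finally, divide all features by an integer large enough to make their variances at most one, and multiply $R$ by the same integer. For $p(r)=r^2$ this leaves the optimal losses unchanged. ∎

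### Proofs of Corollaries 2 and 3

For Corollary 2, the program is convex because each $\hat p_i$ is concave. The bound on its infimum follows from $\hat p_i\ge p_i$. Given a feasible point $(\bar w,\bar b,\bar r)$, put $u=(1-\epsilon)\beta\bar r$. As in the proof of Theorem 1, $p_i^\circ(u_i)\ge(1-\epsilon)\hat p_i(\bar r_i)/\Gamma_\beta$. Now apply Lemma 2 with budget $\beta R$.

For Corollary 3, the score given $Y$ is Gaussian with mean $Y\mu^\top w+b$ and variance $w^\top\Sigma w+\sigma^2$. When $\mu^\top w\ge0$ the best threshold is $b=0$, and when $\mu^\top w<0$ the error is at least $1/2$. This gives the error formula with $J$ as in (3). The calculation in Lemma 3 shows that the least square loss is $1/(1+J(r))$. The algorithm of Theorem 1 uses the data only through second moments, so it applies. For hardness, use the vector $\mu$ from the proof of Theorem 2 and let $\Sigma$ be the matrix of $Q$. ∎
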